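# The Approximation Threshold of Public Event Scheduling with Busy Agents Is $1-1/\mathrm e$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study public event scheduling with busy agents, introduced by Li, Li, Li and Zhang (IJCAI 2024). Events of given lengths are placed on a timeline, and every agent has preemptive jobs with release times and deadlines. The goal is to maximize the total time during which agents can attend events. The best known ratio for an arbitrary timeline is $\frac12$. The ratio $1-\frac1{\mathrm e}$ was known only for polynomially bounded timelines, through a randomized algorithm.

We first show that, unless $\mathsf P=\mathsf{NP}$, no polynomial time algorithm achieves a constant ratio above $1-\frac1{\mathrm e}$, even for unit events and unit jobs. We then give a deterministic polynomial time algorithm with ratio $1-\frac1{\mathrm e}+\frac1{4m}$ for $m$ events on an arbitrary timeline. The guarantee extends to the weighted setting in which each agent has her own weight for each event, events may overlap, and an idle agent attends the best event in progress.

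## 1 Introduction

A public event is useful only to the people who can come. Consider a hospital that plans several training sessions for its staff. Each staff member has duties to finish by given deadlines, and can often rearrange them to attend a session. This flexibility is limited: postponing a duty for a morning session may rule out an afternoon session. The sessions should therefore be placed jointly, taking everyone's possible rearrangements into account.

Li, Li, Li and Zhang [10] formalized this task as *Public Event Scheduling with Busy Agents* (PESBA). The *agreement* of an agent is the amount of event time during which she is idle, and the objective is the total agreement. The problem combines job scheduling, which determines the utility of each agent, with a collective decision that affects all agents.

They proved that PESBA is NP-hard and that its objective is submodular. When the timeline has polynomial length, the randomized algorithm of Calinescu, Chekuri, Pál and Vondrák [3] then gives the ratio $1-\frac1{\mathrm e}$. In general, times are written in binary and an event has exponentially many positions. The main theorem of [10] is a $\frac12$-approximation for this general case. That paper asks for a better algorithm or a lower bound, and proposes a weighted version for future study. We know of no later improvement. In this paper we determine the best possible constant ratio.

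### 1.1 Our Contributions

Throughout, $m$ is the number of events and $T$ is the timeline.

**Main Result 1 (Theorem 1).** Unless $\mathsf P=\mathsf{NP}$, PESBA has no polynomial time $(1-\frac1{\mathrm e}+\varepsilon)$-approximation for any constant $\varepsilon>0$. This holds even for unit events, unit jobs and polynomially bounded $|T|$.

The proof (Section 3) is a short reduction from maximum coverage. The earlier hardness proof, from Partition, did not exclude an approximation scheme.

**Main Result 2 (Theorem 2).** When $|T|$ is polynomially bounded, PESBA has a deterministic polynomial time $(1-\frac1{\mathrm e}+\frac1{3m})$-approximation.

This case (Section 4) contains the optimization step of our general algorithm. We write the total agreement as the dimension of a sum of explicit subspaces, one for each scheduled event. We then run a non-oblivious local search in the manner of Filmus and Ward [6]. Their potential for coverage counts the elements covered at least $h$ times, for every $h$. Subspaces have no such elements. Our main step is to construct a linear-algebraic replacement for these counts that can be computed exactly and satisfies the same two exchange inequalities.

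**Main Result 3 (Theorem 3).** For an arbitrary timeline, PESBA has a deterministic polynomial time $(1-\frac1{\mathrm e}+\frac1{4m})$-approximation. The same holds for the weighted version defined in Section 2.

This improves the ratio $\frac12$ of [10] to the best possible constant. In Section 5 we show that polynomially many positions per event suffice. A small shift of an event can destroy all of an agent's agreement, so we round positions with a precision that depends on the distance to the nearest release time or deadline. We then replace the agents' timelines by short ones and apply the algorithm of Section 4.

### 1.2 Other Related Works

**Submodular Maximization.** Randomized algorithms for monotone submodular maximization over a matroid are based on continuous greedy [3], local search [7], or a Poisson process [8]. Buchbinder and Feldman [2] gave a deterministic $(1-\frac1{\mathrm e}-\varepsilon)$-approximation, and Terao [13] reduced its number of queries. These algorithms apply to PESBA on short timelines, and our Lemma 8 makes them applicable on arbitrary timelines. However, the deterministic ones take time exponential in $1/\varepsilon$, so they do not reach $1-\frac1{\mathrm e}$ in polynomial time. For explicit coverage functions, Filmus and Ward [6] reach $1-\frac1{\mathrm e}$ deterministically. We borrow their recurrence for the coefficients of the potential, as well as the standard device of guessing one element of the optimum.

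**Linear Representations.** Padró [12] represents lattice path matroids efficiently by means of isolating weights. In our terms, this is the case of unit jobs whose intervals are not nested. Lemma 3 uses the same method for arbitrary intervals. The lifting in our potential resembles the classical representation of a matroid union. The chain of kernels in its analysis is the one that defines observability indices in linear systems theory [9].

**Other Event Scheduling Problems.** Attendance maximization [1] and fair assignment of projects to time slots [4] have also been studied. In those models, agents do not reschedule jobs of their own.

## 2 Preliminaries

An instance has agents $A=\{1,\dots,n\}$, events $E=\{1,\dots,m\}$ and time slots $T=\{1,\dots,|T|\}$. All numbers are written in binary, and all intervals are sets of integers.

Agent $i$ has a job set $J_i$. A job $j$ has an interval $I_j=[r_j,d_j]\subseteq T$ and an integer processing time $p_j$. A *feasible schedule* of a job set gives each job $p_j$ slots of $I_j$ and uses no slot twice. Every $J_i$ is assumed to have one. For a job set $J$, let $p(J)=\sum_{j\in J}p_j$ and $I(J)=\bigcup_{j\in J}I_j$.

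Event $e$ has a positive integer length $l(e)\le |T|$. At *position* $t\in[1,|T|-l(e)+1]$ it occupies $I(e,t)=[t,t+l(e))$. A *solution* $\mathcal S$ contains one pair $(e,t)$ for each event, and a *partial solution* contains at most one. As in [10], events may overlap. For $E'\subseteq E$, let $\mathsf{st}(\mathcal S,E')$ be the set of slots occupied by events of $E'$.

In *weighted* PESBA, agent $i$ has a rational weight $w_{ie}\ge0$ for each event $e$. The *worth* of a slot to her is the largest weight of an event occupying it, or $0$ if there is none. Her agreement $\mathsf{agr}_i(\mathcal S)$ is the maximum total worth of her idle slots over all feasible schedules of $J_i$. We maximize $F(\mathcal S)=\sum_i\mathsf{agr}_i(\mathcal S)$ and denote the optimum by $\mathsf{OPT}$. PESBA is the case in which all weights are $1$.

The value $\mathsf{agr}_i(\mathcal S)$ and an optimal job schedule can be computed in polynomial time by the method of [10]. Cut $T$ at the ends of all job intervals and scheduled events. Then compute a min-cost flow that sends $p_j$ units from each job to the pieces of its interval. The capacity of a piece is its length, and its unit cost is the worth of its slots. It therefore suffices to find the event positions.

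For a feasible job set $J$, call $X\subseteq T$ *free* if some feasible schedule avoids $X$. Split every job $j$ into $p_j$ unit jobs with interval $I_j$. The slot sets of feasible schedules are then the bases of a transversal matroid, and the free sets are the independent sets of its dual (see [11] for these notions). This dual is the *scheduling matroid* of [10]. Its rank $\mathsf{rank}_J(X)$ is the largest size of a free subset of $X$.

**Lemma 1.** *For every feasible job set $J$ and every $X\subseteq T$,*
$$\mathsf{rank}_J(X)=\min_{J'\subseteq J}\big(|X\cup I(J')|-p(J')\big).$$

*Proof.* Let $\nu$ be the maximum number of unit jobs that can be scheduled in $T\setminus X$. The rank formula for a dual matroid gives $\mathsf{rank}_J(X)=|X|+\nu-p(J)$. By the deficiency form of Hall's theorem,
$$p(J)-\nu=\max_{J'\subseteq J}\big(p(J')-|I(J')\setminus X|\big).$$
Here we may take all or none of the unit copies of each job, since they have the same interval. Substituting proves the lemma. ∎

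**Lemma 2.** *One can compute in polynomial time at most $nm$ layers $\lambda$, each with a job set $J_\lambda\in\{J_1,\dots,J_n\}$, an event set $E_\lambda\subseteq E$ and a rational $\omega_\lambda>0$, such that every partial solution satisfies*
$$F(\mathcal S)=\sum_\lambda\omega_\lambda\,\mathsf{rank}_{J_\lambda}\big(\mathsf{st}(\mathcal S,E_\lambda)\big).$$
*In particular, $F$ is monotone and $F(\mathcal S)\le\sum_{(e,t)\in\mathcal S}F(\{(e,t)\})$.*

*Proof.* Fix an agent $i$. Let $\theta_1>\dots>\theta_s$ be her distinct positive weights, and let $\theta_{s+1}=0$. Her $g$-th layer has job set $J_i$, event set $E_g=\{e:w_{ie}\ge\theta_g\}$ and weight $\theta_g-\theta_{g+1}$.

Put $X_g=\mathsf{st}(\mathcal S,E_g)$. A free set $Y$ has total worth $\sum_g(\theta_g-\theta_{g+1})|Y\cap X_g|$, and $|Y\cap X_g|\le\mathsf{rank}_{J_i}(X_g)$. Since $X_1\subseteq\dots\subseteq X_s$, we can extend a maximum free subset of $X_1$ to one of $X_2$, and so on. The resulting set attains all these bounds at once. The last assertion holds because matroid ranks are monotone and subadditive. ∎

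## 3 Hardness

In this section, we show that an agent with a single idle slot can play the role of an element to be covered.

**Theorem 1.** *Let $\varepsilon>0$ be a constant. Unless $\mathsf P=\mathsf{NP}$, PESBA has no polynomial time $(1-\frac1{\mathrm e}+\varepsilon)$-approximation, even if all event lengths and processing times are $1$ and $|T|$ is polynomially bounded.*

*Proof.* In maximum coverage, we are given sets $C_1,\dots,C_N$ and choose at most $k$ of them to maximize the size of their union. Feige [5] proved that a polynomial time $(1-\frac1{\mathrm e}+\varepsilon)$-approximation for this problem implies $\mathsf P=\mathsf{NP}$.

Let $T=\{1,\dots,N\}$ and create $k$ unit events. For each element $u\in\bigcup_tC_t$, let $T_u=\{t:u\in C_t\}$ and create an agent. She has one unit job with interval $\{t\}$ for each $t\notin T_u$, and $|T_u|-1$ unit jobs with interval $T$.

Every feasible schedule of this agent leaves exactly one slot idle, and the possible idle slots are exactly those of $T_u$. Her agreement is thus $1$ if an event is placed in $T_u$, and $0$ otherwise. Hence a solution that occupies the slot set $X$ has value $|\bigcup_{t\in X}C_t|$. The possible sets $X$ are all nonempty sets of at most $k$ slots, so the reduction preserves approximation ratios. ∎

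## 4 A Deterministic Algorithm for Polynomial T

We first treat unweighted instances on a short timeline. The tools developed here are used unchanged in Section 5.

**Theorem 2.** *PESBA has a deterministic $(1-\frac1{\mathrm e}+\frac1{3m})$-approximate algorithm whose running time is polynomial in the input size and $|T|$.*

**Algorithmic Framework.** We assign a subspace to each pair $(e,t)$ so that the total agreement is the dimension of the sum of the chosen subspaces. This leads to the following problem.

**Definition 1 (Subspace Selection).** The input consists of nonempty finite groups $G_1,\dots,G_m$ of subspaces of $V=\mathbb Q^N$, each subspace given by explicit spanning vectors. The goal is to choose $W_e\in G_e$ for every $e$ so as to maximize $\dim(W_1+\dots+W_m)$.

Our local search gives each chosen subspace a numerical label. The labels define a potential that also rewards directions that are spanned more than once.

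### 4.1 The Complete Algorithm

Let $\mathcal X$ be a finite indexed family of pairs $(W_a,\tau_a)$, where $W_a\subseteq V$ is a subspace and $\tau_a$ is a positive integer, its *label*. For $h\ge1$, define
$$R_h(\mathcal X)=\dim\sum_a\big\{(w,\tau_aw,\dots,\tau_a^{h-1}w):w\in W_a\big\},$$
where the sum is taken in $V^h$. Put $R_0=0$ and $c_h=R_h-R_{h-1}$. The objective is $R_1=c_1$.

For intuition, suppose that the $W_a$ are coordinate subspaces with distinct labels. By the Vandermonde determinant, a coordinate covered $r$ times contributes $\min(h,r)$ to $R_h$. So $c_h$ counts the coordinates covered at least $h$ times.

Let $q$ be the least integer with $q!\ge6m$. Define $\alpha_{q+1}=0$ and, for $1\le h\le q$,
$$\alpha_h=\frac1h+\frac1{h(h+1)}+\dots+\frac1{h(h+1)\cdots q},\qquad \beta_h=\alpha_h-\alpha_{h+1}.$$
A termwise comparison shows that $\beta_h\ge0$. We also have
$$h\alpha_h-\alpha_{h+1}=1\quad(1\le h\le q),\qquad \eta:=1+\alpha_1=\sum_{i=0}^q\frac1{i!}.\tag{1}$$
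The potential is
$$\Phi(\mathcal X)=\sum_{h=1}^q\beta_hR_h(\mathcal X)=\sum_{h=1}^q\alpha_hc_h(\mathcal X).$$

> **Algorithm 1 (Local Search).**
> 1. For each $e$, choose any $W_e\in G_e$ and set $\tau_e=e$.
> 2. Let $\tau$ be the unique label in $\{1,\dots,m+1\}$ that is not in use.
> 3. If there are $e$ and $W\in G_e$ such that replacing $(W_e,\tau_e)$ by $(W,\tau)$ increases $\Phi$, make this replacement and go to step 2. The choice $W=W_e$ is allowed.
> 4. Return $W_1,\dots,W_m$.

> **Algorithm 2 (Subspace Selection).**
> 1. For each $e$ and each $W\in G_e$, replace $G_e$ by $\{W\}$, project all subspaces to $V/W$, and run Algorithm 1. Record the corresponding selection in the original instance.
> 2. Return the best recorded selection.

The analysis has three steps. First, the scheduling matroid has an explicit linear representation (Section 4.2).

**Lemma 3.** *Given a feasible job set $J$ on $T$, one can deterministically compute, in time polynomial in $|T|$, vectors $v_t\in\mathbb Q^{|T|-p(J)}$ for $t\in T$ such that $\mathsf{rank}_J(X)=\dim\operatorname{span}\{v_t:t\in X\}$ for all $X\subseteq T$.*

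Second, local optima of $\Phi$ are good (Section 4.3).

**Lemma 4.** *Algorithm 1 returns a $(1-\frac1\eta)$-approximate selection.*

Third, the search is fast, and the enumeration more than compensates for the gap between $\eta$ and $\mathrm e$ (Section 4.4).

**Lemma 5.** *Algorithm 2 is a deterministic polynomial time $(1-\frac1{\mathrm e}+\frac1{3m})$-approximation for Subspace Selection.*

*Proof of Theorem 2.* Apply Lemma 3 to every $J_i$ to obtain vectors $v^i_s$, $s\in T$. In the direct sum of the agents' spaces, define
$$W(e,t)=\bigoplus_{i\in A}\operatorname{span}\{v^i_s:s\in I(e,t)\}.$$
Every solution satisfies
$$\dim\sum_{(e,t)\in\mathcal S}W(e,t)=\sum_i\mathsf{rank}_{J_i}(\mathsf{st}(\mathcal S,E))=F(\mathcal S).$$
Let $G_e$ consist of the subspaces $W(e,t)$ for all positions $t$, and apply Lemma 5. ∎

### 4.2 Linear Representation of the Scheduling Matroid

We choose the entries of a matrix so that the earliest-deadline-first schedule dominates each maximal minor.

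*Proof of Lemma 3.* Split $J$ into $p=p(J)\le|T|$ unit jobs, numbered so that $d_1\le\dots\le d_p$. If $p=0$, take the standard basis. Otherwise put $z=p!+1$ and define a $p\times|T|$ matrix $M$ by $M_{jt}=z^{jt}$ for $t\in I_j$, and $M_{jt}=0$ elsewhere. Its entries have polynomially many bits.

Let $Y$ be a set of $p$ slots. We claim that the minor on the columns $Y$ is nonzero if and only if some feasible schedule uses exactly $Y$. The nonzero terms of this minor correspond to the feasible schedules $s:\{1,\dots,p\}\to Y$. The term of $s$ has absolute value $z^{\sum_jj\,s(j)}$. This proves the "only if" direction.

For the converse, let $s$ maximize $\sum_jj\,s(j)$. Suppose that $j<j'$ and $r_j\le s(j')<s(j)$. Since $s(j)\le d_j\le d_{j'}$, exchanging the two slots is feasible. It increases the sum by $(j'-j)(s(j)-s(j'))>0$, a contradiction. Thus, in every slot of $Y$, the schedule $s$ runs the lowest-numbered job that has been released and has not yet run. This rule determines $s$, so the maximizer is unique. There are fewer than $p!$ other terms, each smaller by a factor of at least $z$. They cannot cancel the largest term, and the claim follows.

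Since $J$ is feasible, $M$ has rank $p$. By the claim, $X$ is free if and only if the columns outside $X$ have rank $p$. Equivalently, no nonzero vector in the row space of $M$ is supported inside $X$.

By Gaussian elimination, compute a $(|T|-p)\times|T|$ matrix whose kernel is the row space of $M$. Let $v_t$ be its columns. The vectors $(v_t)_{t\in X}$ are linearly independent exactly when $X$ is free. ∎

### 4.3 Analysis of Local Optima

Fix a family $\mathcal X=((W_e,\tau_e))_{e=1}^m$, and write $R_h$ and $c_h$ for their values at $\mathcal X$. We write $\mathcal X-e$ for the family without its $e$-th pair, and $\mathcal X+(W,\tau)$ for the family with one more pair.

Let $D=\bigoplus_eW_e$ be the external direct sum. Define linear maps $\sigma:D\to V$ and $L:D\to D$ by
$$\sigma(x_1,\dots,x_m)=\sum_ex_e,\qquad L(x_1,\dots,x_m)=(\tau_1x_1,\dots,\tau_mx_m).$$
Then $R_h$ is the rank of the map $x\mapsto(\sigma x,\sigma Lx,\dots,\sigma L^{h-1}x)$. Denote its kernel by
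$$K_h=\{x\in D:\sigma L^ix=0\text{ for }0\le i<h\},$$
with $K_0=D$. These kernels form a decreasing chain, and
$$R_h=\dim D-\dim K_h,\qquad c_h=\dim K_{h-1}-\dim K_h\ge0.\tag{2}$$

We first bound from below the gain from inserting subspaces.

**Lemma 6.** *Let $\tau\notin\{\tau_1,\dots,\tau_m\}$ be a label, and let $O_1,\dots,O_m$ be subspaces of $V$. For every $h\ge1$,*
$$\sum_e\big(R_h(\mathcal X+(O_e,\tau))-R_h\big)\ \ge\ \dim\sum_eO_e-c_h.$$

*Proof.* Consider the vectors whose lift with label $\tau$ is already spanned:
$$Q=\{u\in V:\text{some }x\in D\text{ satisfies }\sigma L^ix=\tau^iu\text{ for all }0\le i<h\}.$$
This is a subspace. The lift $u\mapsto(u,\tau u,\dots,\tau^{h-1}u)$ is injective. So inserting $(O_e,\tau)$ increases $R_h$ by $\dim O_e-\dim(O_e\cap Q)$, which is the dimension of the image of $O_e$ in $V/Q$. These images together span the image of $\sum_eO_e$. The sum of the increases is therefore at least $\dim\sum_eO_e-\dim Q$.

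It remains to show that $\dim Q\le c_h$. The map $L-\tau$ is invertible, because $\tau$ is not in use. Hence $Z=(L-\tau)^{-1}K_{h-1}$ has the same dimension as $K_{h-1}$.

If $x$ witnesses $u\in Q$, then $u=\sigma x$, and for $0\le i<h-1$,
$$\sigma L^i(L-\tau)x=\tau^{i+1}u-\tau\cdot\tau^iu=0.$$
Thus $x\in Z$, and so $Q\subseteq\sigma(Z)$. Moreover, $(L-\tau)K_h\subseteq K_{h-1}$, so $K_h\subseteq Z$. Since $\sigma$ vanishes on $K_h$, (2) gives
$$\dim Q\le\dim Z-\dim K_h=c_h.\qquad∎$$

Next we bound from above the loss from deleting subspaces.

**Lemma 7.** *For every $h\ge1$,*
$$\sum_e\big(R_h-R_h(\mathcal X-e)\big)\ \le\ R_h-h\,c_{h+1}.$$

*Proof.* Let $\pi_e:D\to W_e$ be the coordinate projection. Deleting the $e$-th pair replaces $D$ by $\ker\pi_e$ and $K_h$ by $K_h\cap\ker\pi_e$. By (2),
$$R_h-R_h(\mathcal X-e)=\dim W_e-\dim\pi_e(K_h).$$
Put $H=\bigoplus_e\pi_e(K_h)\subseteq D$. The sum in the lemma equals $\dim D-\dim H$. Note that $K_h\subseteq H$ and $L(H)\subseteq H$.

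Fix $0\le i<h$. The map $\sigma L^i$, restricted to $H\cap K_i$, has kernel $H\cap K_{i+1}$. We have $L^{h-i}K_i'\subseteq H$ for every subspace $K_i'\subseteq H$, so it remains to locate suitable vectors in the chain of kernels. For $x\in K_h$ and $0\le g<i$, we have $\sigma L^gL^{h-i}x=0$, because $g+h-i<h$. Therefore $L^{h-i}K_h\subseteq H\cap K_i$, and the image of the restricted map contains $\sigma L^h(K_h)$. This last space has dimension $\dim K_h-\dim K_{h+1}=c_{h+1}$. Hence
$$\dim(H\cap K_i)-\dim(H\cap K_{i+1})\ge c_{h+1}.$$
Summing over $i=0,\dots,h-1$ gives $\dim H\ge\dim K_h+h\,c_{h+1}$. By (2), $\dim D-\dim H\le R_h-h\,c_{h+1}$. ∎

*Proof of Lemma 4.* Let $\mathcal X$ be the final family and $\tau$ its unused label. Let $O_1,\dots,O_m$ be an optimal selection, of value $R^*$.

The dimension of a sum of subspaces is submodular, and $\beta_h\ge0$, so $\Phi$ is submodular. Using submodularity and then local optimality, we get for every $e$
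$$\Phi(\mathcal X+(O_e,\tau))-\Phi(\mathcal X)\le\Phi(\mathcal X-e+(O_e,\tau))-\Phi(\mathcal X-e)\le\Phi(\mathcal X)-\Phi(\mathcal X-e).$$
Sum over $e$ and apply Lemmas 6 and 7:
$$\sum_{h=1}^q\beta_h(R^*-c_h)\le\sum_{h=1}^q\beta_h(R_h-h\,c_{h+1}).$$
Since $\sum_h\beta_h=\alpha_1$ and $\sum_h\beta_hR_h=\sum_h\alpha_hc_h$, this rearranges to
$$\alpha_1R^*\le(\alpha_1+\beta_1)c_1+\sum_{h=2}^q\big(\alpha_h+\beta_h-(h-1)\beta_{h-1}\big)c_h-q\beta_qc_{q+1}.$$
By (1), for $2\le h\le q$ the coefficient of $c_h$ is
$$(h\alpha_h-\alpha_{h+1})-\big((h-1)\alpha_{h-1}-\alpha_h\big)=0.$$
Also $\beta_1=1$, and the last term is nonpositive. Hence $(\eta-1)R^*\le\eta\,c_1$, where $c_1$ is the value of the returned selection. ∎

### 4.4 Running Time and Approximation Ratio

*Proof of Lemma 5.* By the minimality of $q$, we have $(q-1)!<6m$. So $q\le6m$ and $q!<36m^2$. The number $q!\,\Phi$ is an integer. It lies between $0$ and $2q!\,qN$, because $R_h\le qN$ for $h\le q$ and $\sum_h\beta_h<2$. Thus Algorithm 1 makes polynomially many replacements. Each evaluation of $\Phi$ computes the ranks of $q$ rational matrices of polynomial bit size. Projection to $V/W$ is multiplication by a rational matrix with kernel $W$, found by Gaussian elimination. Hence Algorithm 2 runs in polynomial time.

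Let $O_1,\dots,O_m$ be optimal, of value $R^*$. Some $O_e$ has dimension $r\ge R^*/m$. In the run that fixes this $O_e$, the projected instance has optimum $R^*-r$. By Lemma 4, the recorded selection has value at least
$$r+\Big(1-\frac1\eta\Big)(R^*-r)\ \ge\ \Big(1-\frac{1-1/m}{\eta}\Big)R^*.$$
We have $0<\mathrm e-\eta\le1/q!\le\frac1{6m}$ and $\mathrm e\,\eta>5$. So $\frac1\eta\le\frac1{\mathrm e}+\frac1{30m}$, and
$$\frac{1-1/m}{\eta}\le\frac1{\mathrm e}-\frac1m\Big(\frac1{\mathrm e}-\frac1{30}\Big)\le\frac1{\mathrm e}-\frac1{3m}.\qquad∎$$

## 5 A Deterministic Algorithm for Arbitrary T

We now remove the bound on $|T|$ and allow weights.

**Theorem 3.** *Weighted PESBA, and in particular PESBA, has a deterministic $(1-\frac1{\mathrm e}+\frac1{4m})$-approximate algorithm whose running time is polynomial in the binary input size.*

**Algorithmic Ideas.** Two quantities in Section 4 grow with $|T|$: the number of positions and the dimension of the vector space. We reduce them separately.

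By Lemma 1, a rank depends only on how many slots are occupied between consecutive ends of job intervals. We move the events so that each of these counts shrinks by at most a small fraction. This reduces the number of positions (Section 5.1).

**Lemma 8.** *Given an integer $k\ge1$, one can compute nonempty sets $P_e$ of positions, in time polynomial in the input size and $k$, such that some solution placing each event $e$ in $P_e$ has value at least $(1-\frac mk)\mathsf{OPT}$.*

We call a solution that places each $e$ in $P_e$ a *candidate solution*. To reduce the dimension, we fix a feasible job schedule for each layer, and then truncate and round the amounts of time that it uses (Section 5.2).

**Lemma 9.** *Given nonempty sets $P_e$ of positions and $\varepsilon>0$ with $1/\varepsilon$ an integer, one can compute a rational $\delta>0$ and subspaces $W(e,t)$, $t\in P_e$, of a common space $\mathbb Q^N$ such that every candidate solution satisfies*
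$$F(\mathcal S)-\varepsilon\,\mathsf{OPT}\ \le\ \delta\cdot\dim\sum_{(e,t)\in\mathcal S}W(e,t)\ \le\ F(\mathcal S).$$
*The running time and $N$ are polynomial in the input size, $\sum_e|P_e|$ and $1/\varepsilon$.*

> **Algorithm 3 (Arbitrary $T$).**
> 1. Set $\varepsilon=\frac1{24m}$ and $k=24m^2$.
> 2. Compute the sets $P_e$ of Lemma 8 and the subspaces of Lemma 9.
> 3. Run Algorithm 2 on the groups $G_e=\{W(e,t):t\in P_e\}$.
> 4. Return the selected positions, together with optimal job schedules for them.

*Proof of Theorem 3.* All steps are deterministic and take polynomial time. By Lemma 8, some candidate solution has value at least $(1-\varepsilon)\mathsf{OPT}$. By the first inequality of Lemma 9, the Subspace Selection instance has optimum at least $(1-2\varepsilon)\mathsf{OPT}/\delta$. By Lemma 5 and the second inequality of Lemma 9, the output has value at least
$$\Big(1-\frac1{\mathrm e}+\frac1{3m}\Big)\Big(1-\frac1{12m}\Big)\mathsf{OPT}\ \ge\ \Big(1-\frac1{\mathrm e}+\frac1{4m}\Big)\mathsf{OPT}.$$
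The last step uses that the first factor is at most $1$. ∎

### 5.1 Candidate Positions

The *breakpoints* are $1$, $|T|+1$, and the numbers $r_j$ and $d_j+1$ for all jobs of all agents. A *segment* is an interval $[b,b')$ between consecutive breakpoints. Every job interval is a union of segments. The *endpoints* of event $e$ at position $t$ are $t$ and $t+l(e)$.

Put $\kappa=m(k+1)$ and
$$\mathcal D=\{a2^g: a,g\in\mathbb Z,\ 0\le a<2k\kappa,\ 0\le g\le\log_2|T|\}.$$
For every integer $d\in[0,|T|]$ there is $d'\in\mathcal D$ with
$$0\le d-d'\le\frac d{k\kappa}.\tag{3}$$
Indeed, if $d<2k\kappa$, take $d'=d$. Otherwise choose $g$ with $k\kappa\le d/2^g<2k\kappa$, and take $d'=2^g\lfloor d/2^g\rfloor$.

Let $P_e$ consist of all valid positions of the forms
$$b\pm d',\qquad b-l(e)\pm d',\qquad b+g\,l(e),$$
where $b$ is a breakpoint, $d'\in\mathcal D$, and $g\in\{0,\dots,\kappa-1\}$. This set has polynomial size and contains the position $1$.

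**Claim 1.** *For every solution $\mathcal S$ and event $e$, we can move $e$ to a position in $P_e$ so that the new solution $\mathcal S'$ satisfies*
$$|\mathsf{st}(\mathcal S',E')\cap\phi|\ge\Big(1-\frac1k\Big)|\mathsf{st}(\mathcal S,E')\cap\phi|$$
*for all event sets $E'\subseteq E$ and all segments $\phi$.*

*Proof.* Only sets $E'$ containing $e$ are affected. We call $|\mathsf{st}(\mathcal S,E')\cap\phi|$ the *count* of $\phi$. Let $t$ be the position of $e$, and let $l=l(e)$. Let $d$ be the minimum distance between an endpoint of $e$ and a breakpoint.

**Case I: $d<\kappa l$.** Take an endpoint and a breakpoint at distance $d$, and take $d'$ as in (3). Shift $e$ by $\Delta=d-d'$ so that this distance becomes $d'$. We have $k\Delta\le d/\kappa\le\min(d,l)$.

Since $\Delta\le d$, no endpoint passes over a breakpoint. Hence $e$ stays inside $T$, its new position is in $P_e$, and it still contains every segment that it contained before. The counts of those segments do not decrease. Neither do the counts of segments that $e$ did not meet.

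Any other segment meets $I(e,t)$ either in the whole event or in an interval between an endpoint and a breakpoint. Its count is therefore at least $\min(d,l)\ge k\Delta$. The shift decreases this count by at most $\Delta$.

**Case II: $d\ge\kappa l$.** As $d>l$, the event lies inside one segment $\phi=[b,b')$, and $t-b\ge\kappa l$. The $\kappa$ disjoint blocks $[b+gl,b+(g+1)l)$, $0\le g<\kappa$, all lie in $\phi$.

Call another event *short* if it occupies at most $kl$ slots of $\phi$. A short event meets at most $k+1$ blocks. Since $(m-1)(k+1)<\kappa$, some block meets no short event. Move $e$ to that block.

Only the count of $\phi$ can change. If the block meets no other event of $E'$, the count does not decrease. Otherwise, $E'$ contains an event that occupies more than $kl$ slots of $\phi$. Then the count exceeds $kl$, and it decreases by at most $l$. ∎

*Proof of Lemma 8.* For a subset $J'$ of an agent's jobs and any $X\subseteq T$,
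$$|X\cup I(J')|-p(J')=\big(|I(J')|-p(J')\big)+\sum_{\phi\not\subseteq I(J')}|X\cap\phi|.$$
The first term is nonnegative by feasibility, and it does not depend on $X$. So a move from Claim 1 preserves at least a $1-\frac1k$ fraction of this expression, for every $J'$ and every $X=\mathsf{st}(\mathcal S,E_\lambda)$. By Lemmas 1 and 2, $F(\mathcal S')\ge(1-\frac1k)F(\mathcal S)$.

Start from an optimal solution and move each event once. The result is a candidate solution of value at least $(1-\frac1k)^m\mathsf{OPT}\ge(1-\frac mk)\mathsf{OPT}$. ∎

### 5.2 Timeline Compression

*Proof of Lemma 9.* Compute $\mu=\max\{F(\{(e,t)\}):e\in E,\ t\in P_e\}$. By Lemma 2, $\mu\le\mathsf{OPT}$, and every candidate solution has value at most $m\mu$. If $\mu=0$, take $\delta=1$ and zero subspaces. Assume from now on that $\mu>0$.

Cut $T$ at all breakpoints and at both endpoints of every $I(e,t)$ with $t\in P_e$. Call the resulting intervals *cells*, and let $\mathcal C$ be the set of cells. Define
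$$\Gamma_\lambda=(|J_\lambda|+1)|\mathcal C|,\qquad\Gamma=\sum_\lambda\Gamma_\lambda,\qquad\delta=\frac{\varepsilon\mu}{\Gamma}.$$

**The short timeline of a layer.** Fix a layer $\lambda$, and write $J=J_\lambda$ and $\omega=\omega_\lambda$. Compute a feasible schedule of $J$ by an integral flow from jobs to cells. Let $x_{jC}$ be the time that job $j$ receives in cell $C$. With an extra index $0\notin J$, let $x_{0C}$ be the idle time in $C$. Round these $\Gamma_\lambda$ numbers to
$$\tilde x_{jC}=\Big\lfloor\frac{\min(\omega x_{jC},\,m\mu)}{\delta}\Big\rfloor\le\frac{m\Gamma}{\varepsilon}.$$

Build a new timeline by replacing each cell $C$, in order, with a block of $\sum_{j\in J\cup\{0\}}\tilde x_{jC}$ slots. A block may be empty. The new timeline has at most $m\Gamma^2/\varepsilon$ slots. For a union $X$ of cells, let $\tilde X$ be the union of the corresponding blocks.

Give job $j$ the interval $\tilde I_j$ and the processing time $\tilde p_j=\sum_C\tilde x_{jC}$, and call the new job set $\tilde J$. Since $\tilde x_{jC}=0$ for cells outside $I_j$, the numbers $\tilde x$ describe a feasible schedule of $\tilde J$. Jobs with $\tilde p_j=0$ do not affect the rank. They do not affect the minimum in Lemma 1 either, because adding one to $J'$ cannot decrease the expression.

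**Comparing the ranks.** Let $X$ be a union of cells, and let $J'\subseteq J$. All processing of $J'$ takes place inside $I(J')$. Therefore
$$f(J'):=|X\cup I(J')|-p(J')=\sum_{C\subseteq X\cup I(J')}\ \sum_{j\in(J\cup\{0\})\setminus J'}x_{jC}.$$
For the same reason, the corresponding quantity $\tilde f(J')$ for $\tilde X$ and $\tilde J$ is the sum of the numbers $\tilde x_{jC}$ over the same pairs $(j,C)$. There are at most $\Gamma_\lambda$ pairs, and all terms are nonnegative. Hence
$$\min\big(\omega f(J'),m\mu\big)-\delta\Gamma_\lambda\le\delta\tilde f(J')\le\omega f(J').$$
Minimizing over $J'$ and using Lemma 1, we obtain
$$\min\big(\omega\,\mathsf{rank}_J(X),m\mu\big)-\delta\Gamma_\lambda\le\delta\,\mathsf{rank}_{\tilde J}(\tilde X)\le\omega\,\mathsf{rank}_J(X).\tag{4}$$

**The subspaces.** Apply Lemma 3 to the short timeline of each layer $\lambda$. For $e\in E_\lambda$ and $t\in P_e$, let $W_\lambda(e,t)$ be the span of the vectors of all slots in the blocks that replace $I(e,t)$. For $e\notin E_\lambda$, let $W_\lambda(e,t)=\{0\}$. Put $W(e,t)=\bigoplus_\lambda W_\lambda(e,t)$. The whole construction takes polynomial time.

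Let $\mathcal S$ be a candidate solution. Each $X_\lambda=\mathsf{st}(\mathcal S,E_\lambda)$ is a union of cells, and
$$\dim\sum_{(e,t)\in\mathcal S}W(e,t)=\sum_\lambda\mathsf{rank}_{\tilde J_\lambda}(\tilde X_\lambda).$$
Moreover, $\omega_\lambda\mathsf{rank}_{J_\lambda}(X_\lambda)\le F(\mathcal S)\le m\mu$, so the minimum in (4) equals its first argument. Sum (4) over all layers. Lemma 2 and the bound $\delta\Gamma=\varepsilon\mu\le\varepsilon\,\mathsf{OPT}$ give both inequalities of the lemma. ∎

## 6 Conclusion

We showed that, unless $\mathsf P=\mathsf{NP}$, the best constant approximation ratio for public event scheduling with busy agents is $1-\frac1{\mathrm e}$. A deterministic polynomial time algorithm attains it on arbitrary timelines, also when agents weight the events differently.

Several questions remain. Our running time is a polynomial of high degree, and a fast combinatorial algorithm with the same ratio would be useful. Our hardness proof uses flexible jobs and many agents, so better ratios may be possible for rigid jobs or a fixed number of agents. Finally, our weighted guarantee allows events to overlap, and we leave open the weighted problem in which they must be disjoint.

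## References

[1] N. Bikakis, V. Kalogeraki, D. Gunopulos. Social event scheduling. arXiv:1801.09973, 2018.

[2] N. Buchbinder, M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. *FOCS*, 2024. arXiv:2408.03583.

[3] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40(6), 2011.

[4] E. Elkind, S. Kraiczy, N. Teh. Fairness in temporal slot assignment. *SAGT*, 2022.

[5] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM* 45(4), 1998.

[6] Y. Filmus, J. Ward. The power of local search: maximum coverage over a matroid. *STACS*, 601–612, 2012.

[7] Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.* 43(2), 2014.

[8] A. Ganz Rozenman, A. Kulik, R. Schwartz, M. Singh. A Poisson process for submodular maximization. arXiv:2605.03071, 2026.

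[9] T. Kailath. *Linear Systems*. Prentice-Hall, 1980.

[10] B. Li, L. Li, M. Li, R. Zhang. Public event scheduling with busy agents. *IJCAI*, 2877–2885, 2024. arXiv:2404.11879.

[11] J. Oxley. *Matroid Theory*, 2nd edition. Oxford University Press, 2011.

[12] C. Padró. Efficient representation of lattice path matroids. arXiv:2310.10489, 2023.

[13] T. Terao. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021, 2026.
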